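# ON THE RANGE OF VALIDITY OF TSIREL'SON'S THEOREM ON FROZEN DEGREES OF FREEDOM

Claude

*Autonomous unpublished manuscript*

Suppose that a point of a bounded convex set $V$ is observed in Gaussian white noise. According to Tsirel'son [2], the maximum likelihood estimate (MLE) lies on a face of $V$ whose dimension is controlled by the mean width of $V$ and the noise level alone. This paper finds how far that statement extends, in two directions. First we keep the least squares estimate and let the coordinates of the noise be independent with an arbitrary common law $\nu$. A dimension-free bound for all polytopes survives if and only if $\nu$ is the image of the Gaussian law under an increasing map whose slope is bounded away from zero. We find the best bound for every such law. For every law whatever, we find the asymptotically largest mean dimension when the width is proportional to the dimension of the space. In uniform noise, for example, polytopes of fixed width in $\mathbf R^n$ give faces of mean dimension of order $n^{1/2}(\log n)^{-1/4}$, and no more.

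The second direction concerns infinite-dimensional sets and Gaussian noise. Theorem 3 of [2] is stated for convex sets on which the Gaussian process is bounded. With the MLE understood as the limit of maximizing sequences, it turns out to be false in that generality. It holds on compact sets where the process is continuous. Every other convex compact set of finite width contains a convex compact subset whose MLE almost surely lies on an infinite-dimensional face. We also give a corrected statement valid for all these sets.

Throughout, $V$ is a convex compact set in $\mathbf R^n$ or $l_2$, $\theta\in V$, and $\sigma>0$. The observation is $\xi=\theta+\sigma\zeta$, where the coordinates $\zeta_i$ are independent with law $\nu$. We write $g=(g_i)$ for a standard Gaussian sequence and put
$$w(V)=\mathbf E\sup_{\eta\in V}\langle\eta,g\rangle .$$
This is the constant $C$ of [2]. For $\eta\in V$, let $K(\eta)$ be the supremum of the dimensions of the parallelepipeds in $V$ centered at $\eta$. For a polytope this is the dimension of the smallest face containing $\eta$. In $\mathbf R^n$ the estimate $\hat\theta(x)$ is the point of $V$ nearest to $x$; it is the MLE when $\nu$ is centered Gaussian. We abbreviate $K(\hat\theta(\xi))$ to $K$.

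Let $F$ and $Q$ be the distribution and quantile functions of $\nu$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $I=\varphi\circ\Phi^{-1}$, $I(0)=I(1)=0$. The nondecreasing function $T=Q\circ\Phi$ carries the normal law to $\nu$, so we may take $\zeta_i=T(g_i)$. Its derivative exists almost everywhere, and we define
$$L=L(\nu)=\frac1{\operatorname{ess\,inf}T'}\in(0,+\infty].$$
Equivalently, $L$ is the least constant such that $\nu$ has a density not exceeding $L\,I(F)$.

In Theorems 1–2 the law $\nu$ is arbitrary; no moments are assumed.

**Theorem 1.** (a) *If $L<\infty$, then for every convex compact $V\subset\mathbf R^n$ and every $k\ge1$,*
$$\mathbf P\{K\ge k\}\le\mathbf E\binom Kk\le\frac1{k!}\left(\frac{Lw(V)}\sigma\right)^k. \tag{1}$$

(b) *Let $L\le\infty$, $c>0$ and $0<\lambda<Lc$. For every sufficiently large $N$ there are a polytope $V$ with $w(V)\le c\sigma$ and a point $\theta\in V$ for which $K$ stochastically dominates the binomial law with parameters $N$ and $\lambda/N$.*

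*Consequently, taking suprema over all $n$, all polytopes with $w(V)\le c\sigma$ and all $\theta\in V$, we have for $k\ge1$ and $a>0$*
$$\sup\mathbf E\binom Kk=\frac{(Lc)^k}{k!},\qquad \sup\mathbf E\,e^{aK}=\exp\bigl(Lc(e^a-1)\bigr).$$

When $L=\infty$, any bound must involve $n$. Let $\mathcal D_n(c)$ be the supremum of $\mathbf EK$ over polytopes $V\subset\mathbf R^n$ with $w(V)\le c\sigma$ and points $\theta\in V$. For $b>0$ put
$$\Psi(b)=\sup\{\mathbf E\chi(g_1):\ 0\le\chi\le1,\ \mathbf E\chi(g_1)T'(g_1)\le b\}.$$

**Theorem 2.** (a) *$\mathcal D_n(c)\le n\Psi(c/n)$ for all $n$ and $c>0$.*

(b) *$\mathcal D_n(bn)/n\to\Psi(b)$ as $n\to\infty$, for every $b>0$.*

We now pass to $l_2$ and assume that $\nu$ is centered and subgaussian. A compact set $V$ is a GB-set if $w(V)<\infty$, and a GC-set if $\langle\cdot,g\rangle$ has a version continuous on $V$. By Talagrand's majorizing measure theorem [4], there is a constant $C_\nu$ such that
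$$\mathbf E\sup_{\eta\in A}\langle\eta,\zeta\rangle\le C_\nu w(A)\quad\text{for every countable }A\subset l_2. \tag{2}$$

Let $V$ be a convex GB-compact set. Choose a countable dense set $D\subset V$ closed under rational convex combinations. For almost every value $x$ of $\xi$, the series $\langle\eta,x\rangle$ converge for all $\eta\in D$ and are bounded on $D$. The function $\ell_x(\eta)=\langle\eta,x\rangle-\frac12\|\eta\|^2$ satisfies
$$\ell_x\Bigl(\frac{\eta+\eta'}2\Bigr)=\frac{\ell_x(\eta)+\ell_x(\eta')}2+\frac{\|\eta-\eta'\|^2}8 .$$
Hence all sequences maximizing $\ell_x$ on $D$ converge to one point of $V$, which we call $\hat\theta(x)$. Enlarging $D$ almost surely leaves the supremum unchanged, so the choice of $D$ is immaterial. If a separable version of $\ell_x$ has a maximum point on $V$, that point is almost surely $\hat\theta(x)$.

Let $\overline X_x$ and $\underline X_x$ be the upper and lower semicontinuous envelopes on $V$ of the restriction of $\langle\cdot,x\rangle$ to $D$. The first is concave and the second convex. By the Itô–Nisio theorem ([5]; see [6] for general parameter sets), there is a nonrandom function $\alpha$, the oscillation, such that almost surely
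$$\overline X_g-\underline X_g=\alpha\quad\text{everywhere on }V. \tag{3}$$
It vanishes identically if and only if $V$ is a GC-set. Define $K^\circ$ in the same way as $K$, but admit only parallelepipeds on which $\alpha$ is affine.

**Theorem 3.** *Let $\nu$ be centered and subgaussian.*

(a) *If $L<\infty$, then* (1) *holds for every convex GC-compact set.*

(b) *If $L=\infty$, then for any $\sigma,\varepsilon>0$ there is a convex GC-compact set $V\ni0$ with $w(V)\le\varepsilon$ such that $K=\infty$ almost surely when $\theta=0$.*

**Theorem 4.** *Let $\nu$ be standard Gaussian and let $V$ be a convex GB-compact set.*

(a) *If $V$ is not a GC-set, it contains a convex compact set $U$, of arbitrarily small width, with the following property. For the MLE over $U$, and with $K$ computed in $U$, almost surely $K=\infty$ simultaneously for all $\theta\in U$ and all $\sigma>0$.*

(b) *Inequality* (1), *with $L=1$, holds for $V$ when $K$ is replaced by $K^\circ$.*

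Thus a convex GB-compact set is a GC-set if and only if the conclusion of Theorem 3(a) of [2] holds for all its convex compact subsets. We do not claim that this conclusion fails for every non-GC set itself.

REMARK 1. The constant $L$ is finite for the Laplace and Cauchy laws, and for densities lying between two positive multiples of $\varphi$. It is infinite if $\nu$ has an atom, is concentrated on a half-line, or has density proportional to $\exp(-|y|^p)$ with $p>2$. Since
$$\operatorname{Var}\zeta_1=\tfrac12\mathbf E\bigl(T(g_1)-T(g_2)\bigr)^2\ge L^{-2},$$
with equality only for affine $T$, the Gaussian laws are the only minimizers of $L$ at a given variance. Concentration inequalities pass from the Gaussian law to its Lipschitz images [7]. The condition needed here is the opposite one.

REMARK 2. Paper [2] expresses the freezing of degrees of freedom in two ways: by the dimension of the face, and by stability under a small change of the noise. Our examples separate the two. Let $\nu$ be centered and subgaussian, and let $V$ be any convex GB-compact set. Obtain $\xi'$ from $\xi$ by resampling each $\zeta_i$ independently with probability $1-\rho$. We show at the end that
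$$\mathbf E\|\hat\theta(\xi)-\hat\theta(\xi')\|^2\le2C_\nu(1-\rho)\sigma w(V). \tag{4}$$
So the estimates in Theorems 3(b) and 4(a) are stable although $K=\infty$. Also, by (2), the sets in Theorem 3(b) remain small if their width is measured with $\zeta$ in place of $g$.

EXAMPLE 1. In standard Gaussian noise $\Psi(b)=\min(b,1)$. In noise with values $\pm1$ we have $\Psi\equiv1$. If $\nu$ is uniform on $[-1,1]$, then for each fixed $c>0$
$$\mathcal D_n(c)\sim\sqrt{2cn}\,(\log n)^{-1/4},\qquad n\to\infty. \tag{5}$$
This is verified after the proof of Theorem 2.

EXAMPLE 2. The effect behind Theorem 4(a) can be seen on an explicit set. Number the coordinates by $i\ge9$, put $b_i=(2\log(i\log^2i))^{1/2}$, and let
$$V=\Bigl\{\eta:\sum b_i|\eta_i|\le1\Bigr\},\qquad\theta=0,\qquad\zeta=g.$$
Almost surely $\limsup|g_i|/b_i=1$, and $V$ is a GB-compact set. With probability at least $1-\sum_{i\ge9}(i\log^2i)^{-1}>\frac12$, we have $|g_i|<b_i$ for all $i$. On this event $\ell_\xi(\eta)\le\sigma-\frac12\|\eta\|^2$ on $V$, while $\ell_\xi\to\sigma$ along a sequence of vertices. Hence $\hat\theta(\xi)=0$. This is the center of symmetry of $V$, so $K=\infty$.

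REMARK 3. Paper [2] takes the definition of the MLE from [1] and defers the proof of its Theorem 3 to [3]. We have not been able to consult those two texts. Our correction concerns the statement printed in [2], with $\hat\theta$ defined as above.

The closest earlier results are Theorems 1(a) and 3(a) of [2], which give $\mathbf P\{K=k\}\le(w/\sigma)^k/k!$ and $\mathbf Ee^{aK}\le\exp(e^aw/\sigma)$ for Gaussian noise. The identification of the dimension of the face with the divergence of the estimate, followed by Gaussian integration by parts, is familiar from Meyer and Woodroofe [8]; the proof of Theorem 2(a) adapts it. Further links between Gaussian models and intrinsic volumes appear in [9] and [10]. For non-Gaussian noise, [11] and [12] study the error of the estimate, and [13] studies the degrees of freedom of isotonic regression with binary data. We know of no earlier criterion on the noise for bounds of the type (1).

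The GC-property was characterized through intrinsic volumes by Vitale [14]; see also [15]. Example 2 rests on the known fact that a Gaussian supremum can have an atom at the lower end of its range [16]. The proof of Lemma 2 uses the representation of mixed volumes by Hessians of convex functions, an idea of Gromov developed in [17].

The proofs fall into three groups. The upper bounds come from Lemmas 1 and 2. The examples for a general noise law come from Lemma 3. Theorem 4(a) is independent of the lemmas. In proving upper bounds we replace $V$ by $(V-\theta)/\sigma$, so that $\theta=0$ and $\sigma=1$. In the constructions based on Lemma 3 we take $\sigma=1$ and rescale afterwards.

We use the intrinsic volumes $h_k$ of a convex compact set $A\subset\mathbf R^m$, called thicknesses in [2]. If $B_r$ is the ball of radius $r$ about $0$ and $\omega_j$ is the volume of the $j$-dimensional unit ball, then
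$$\operatorname{mes}_m(B_r+tA)=\sum_{k=0}^m\omega_{m-k}r^{m-k}h_k(A)t^k,\qquad (2\pi)^{-k/2}h_k(A)\le\frac{w(A)^k}{k!}. \tag{6}$$
The first relation is Steiner's formula. The second is Chevet's inequality ([18]; formula (4) of [2]).

**Lemma 1.** *Suppose that $\langle\cdot,x\rangle$ is bounded on $D$, and put $f_x(z)=\sup_D\ell_{x+z}$ for $z\in l_2$. Then $f_x$ is convex, its gradient is $\hat\theta(x+z)$, and*
$$\|\hat\theta(x+z)-\hat\theta(x)\|^2\le\langle\hat\theta(x+z)-\hat\theta(x),z\rangle. \tag{7}$$
*Suppose also that $\overline X_x$ is affine on a parallelepiped in $V$ centered at $\hat\theta(x)$, and let $\Pi$ be the orthogonal projection onto the span of its edges. Then for all small $z$*
$$f_x(z)\ge f_x(0)+\langle\hat\theta(x),z\rangle+\tfrac12\|\Pi z\|^2. \tag{8}$$

PROOF. We have
$$f_x(z)=\max_{\eta\in V}\bigl\{\overline X_x(\eta)+\langle\eta,z\rangle-\tfrac12\|\eta\|^2\bigr\},$$
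and the maximum is attained at $\hat\theta(x+z)$. So $z\mapsto\hat\theta(x+z)$ is the proximal map of the convex lower semicontinuous function equal to $-\overline X_x$ on $V$ and to $+\infty$ elsewhere. The first assertions are Moreau's standard properties of such maps [19].

On the parallelepiped, $\overline X_x(\eta)-\frac12\|\eta\|^2$ is a quadratic function with its maximum at the center. It therefore equals $f_x(0)-\frac12\|\eta-\hat\theta(x)\|^2$ there. Taking $\eta=\hat\theta(x)+\Pi z$ gives (8).

For a nonnegative definite matrix $J$, let $e_k(J)$ be the sum of its principal minors of order $k$. This is the $k$-th elementary symmetric function of the eigenvalues, so it increases with $J$.

**Lemma 2.** *Let $L<\infty$. Let $f$ be a convex function on $\mathbf R^m$ whose gradient is Lipschitz and takes values in a convex compact set $A$. Then*
$$\mathbf E\,e_k\bigl(\nabla^2f(\zeta_1,\dots,\zeta_m)\bigr)\le L^k(2\pi)^{-k/2}h_k(A),\qquad1\le k\le m.$$

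PROOF. The domain of the conjugate $f^*$ lies in $A$. Since $h_k$ is monotone, we may assume that $A$ is the closure of this domain.

The function $s=\Phi^{-1}\circ F$ is nondecreasing and $L$-Lipschitz, and it maps $\mathbf R$ onto $\mathbf R$. The map $S(y)=(s(y_1),\dots,s(y_m))$ is the gradient of a convex function $\psi$ whose conjugate is finite everywhere and $(1/L)$-strongly convex. The vector $(\zeta_1,\dots,\zeta_m)$ has density
$$(2\pi)^{-m/2}e^{-\|S(y)\|^2/2}\prod_is'(y_i). \tag{9}$$

For $r>0$ put $\psi_r(y)=\inf_z\{\psi(z)+r\|y-z\|\}$. Its conjugate equals $\psi^*$ on $B_r$ and $+\infty$ elsewhere, so $\nabla\psi_r$ is Lipschitz. Moreover, $\psi_r=\psi$ on the open set $G_r=\{\|S\|<r\}$.

Let $t>0$. The conjugate of $\psi_r+tf$ has domain $B_r+t\operatorname{dom}f^*$. The range of $\nabla(\psi_r+tf)$ is contained in this domain and contains its interior [20, §§16, 23]. The fibers of the gradient of a convex function are convex, so a point with nonsingular Hessian is alone in its fiber. The area formula for Lipschitz maps now gives
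$$\int_{\mathbf R^m}\det(\nabla^2\psi_r+t\nabla^2f)\,dy=\operatorname{mes}_m(B_r+tA).$$
Both Hessians are nonnegative definite, so the integrand is a polynomial $\sum d_k(y)t^k$ with $d_k\ge0$. Comparing coefficients with (6), we get
$$\int d_k\,dy=\omega_{m-k}r^{m-k}h_k(A).$$

Almost everywhere on $G_r$, the matrix $\nabla^2\psi_r$ is diagonal with entries $s'(y_i)\le L$. There
$$d_k=\sum_{|E|=k}\det(\nabla^2f)_{EE}\prod_{i\notin E}s'(y_i)\ge L^{-k}e_k(\nabla^2f)\prod_is'(y_i).$$
Consequently,
$$\int_{G_r}e_k(\nabla^2f)\prod_is'(y_i)\,dy\le L^k\omega_{m-k}r^{m-k}h_k(A).$$
Multiply by $(2\pi)^{-m/2}re^{-r^2/2}$ and integrate over $r>0$. By (9), the left side becomes the required expectation. On the right we use $\int_0^\infty\omega_jr^{j+1}e^{-r^2/2}dr=(2\pi)^{j/2}$.

PROOF OF THEOREMS 1(a), 3(a) AND 4(b). Let $R_m$ be the projection onto the first $m$ coordinates. Fix $\zeta_i$ for $i>m$ and regard $\sup_D\ell_\zeta$ as a function of the remaining coordinates. By Lemma 1, it satisfies the conditions of Lemma 2 with $A=R_mV$. Since $\nu$ has a density, its Hessian $J_m$ at $(\zeta_1,\dots,\zeta_m)$ exists almost surely. Jensen's inequality gives $w(R_mV)\le w(V)$. So Lemma 2 and (6) yield
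$$\mathbf E\,e_k(J_m)\le(Lw(V))^k/k!.$$

If (8) holds at $x=\zeta$ with $\Pi$ of rank $d$, then $J_m\ge R_m\Pi R_m$. The nonzero eigenvalues of the latter are those of $\Pi R_m\Pi$, which tends to $\Pi$. Hence
$$\liminf_me_k(J_m)\ge\binom dk .$$
In $\mathbf R^n$ we simply take $m=n$. By Fatou's lemma, it remains to check that $\overline X_\zeta$ is affine on every parallelepiped that the theorem in question counts.

In Theorem 1(a), $\overline X_\zeta$ is linear.

In Theorem 3(a), apply (2) to $\{\eta-\eta':\eta,\eta'\in D,\ \|\eta-\eta'\|\le\delta\}$. For a GC-compact set, the width of this set tends to zero with $\delta$. So $\langle\cdot,\zeta\rangle$ is almost surely uniformly continuous on $D$, and $\overline X_\zeta$ is affine on $V$.

In Theorem 4(b), consider a parallelepiped on which $\alpha$ is affine. By (3), the concave function $\overline X_g=\underline X_g+\alpha$ is also convex there, and hence affine.

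PROOF OF THEOREM 2(a). Let $\Pi$ be the projection onto the directions of the smallest face containing $\hat\theta(\zeta)$, so that $K=\sum_i\Pi_{ii}$. Fix all coordinates but the $i$-th. Then $\hat\theta_i$ is a bounded, nondecreasing, piecewise linear function of $\zeta_i$. By (8), its right derivative is at least $\Pi_{ii}$ at every point.

Substituting $\zeta_i=T(g_i)$, we get a bounded nondecreasing function $v$ of $g_i$ with $v'\ge\Pi_{ii}T'$ almost everywhere. Integration by parts gives
$$\int yv(y)\varphi(y)\,dy=\int\varphi\,dv\ge\int\varphi v'\,dy.$$
Averaging over the other coordinates and summing over $i$, we find
$$\sum_i\mathbf E\,\Pi_{ii}T'(g_i)\le\mathbf E\langle\hat\theta(\zeta),g\rangle\le w(V)\le c.$$
Therefore $\chi(y)=n^{-1}\sum_i\mathbf E(\Pi_{ii}\mid g_i=y)$ is admissible in the definition of $\Psi(c/n)$. Finally, $\mathbf EK=n\mathbf E\chi(g_1)$.

The examples are assembled from the hypersimplices
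$$\Delta_{n,k}=\Bigl\{\eta\in[0,1]^n:\sum\eta_i=k\Bigr\},\qquad1\le k\le n-1.$$
The sum of the $k$ largest $g_i$ is at most $k\tau+\sum(g_i-\tau)_+$ for any $\tau$. Choosing $\tau=\Phi^{-1}(1-k/n)$, we get
$$w(\Delta_{n,k})\le nI(k/n)=nI(1-k/n). \tag{10}$$
A sum of multiples of these sets lies in a hyperplane orthogonal to $(1,\dots,1)$. For such a sum we always take $\theta$ to be its point with equal coordinates, so that $\hat\theta(\theta+\zeta)=\hat\theta(\zeta)$.

Write $[y]_a=\min(\max(y,0),a)$. The next lemma extends the usual clipping formula for projection onto a single hypersimplex.

**Lemma 3.** *Let $V=\sum_la_l\Delta_{n,k_l}$ be a finite sum with $a_l>0$, and let $x\in\mathbf R^n$. Suppose that numbers $\tau_l$ satisfy*
$$\sum_i[x_i-\tau_l]_{a_l}=a_lk_l \tag{11}$$
*and that the intervals $[\tau_l,\tau_l+a_l]$ are disjoint. Let $N_l$ be the number of indices $i$ with $\tau_l<x_i<\tau_l+a_l$. Then $K(\hat\theta(x))\ge\sum_l(N_l-1)$.*

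PROOF. Put $y^l_i=[x_i-\tau_l]_{a_l}$, so that $y^l\in a_l\Delta_{n,k_l}$, and let $z=x-\sum y^l$. The coordinate $z_i$ is a nondecreasing function of $x_i$, equal to a constant $r_l$ on the $l$-th interval. So $z_i>r_l$ implies $y_i^l=a_l$, and $z_i<r_l$ implies $y_i^l=0$. For $\eta\in a_l\Delta_{n,k_l}$ it follows that
$$\langle\eta-y^l,z\rangle=\sum_i(\eta_i-y_i^l)(z_i-r_l)\le0.$$
Summing over $l$ shows that $\hat\theta(x)=\sum y^l$.

Any small vector with zero sum, supported on the $N_l$ indices of the $l$-th group, may be added to $y^l$ without leaving $a_l\Delta_{n,k_l}$. The groups are disjoint, and the bound follows.

PROOF OF THEOREM 1(b). Consider $a\Delta_{n,n-j}$. Its vertex $a\mathbf 1_E$ is the nearest point to $\zeta$ exactly when $\zeta_i-a\ge\zeta_{i'}$ for all $i\in E$, $i'\notin E$. So $K\ge1$ if and only if $\zeta_{(j+1)}-\zeta_{(j)}<a$, where the $\zeta_{(j)}$ are the increasing order statistics. Put
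$$p_{n,j}=\liminf_{a\to0+}a^{-1}\mathbf P\{\zeta_{(j+1)}-\zeta_{(j)}<a\}.$$

Represent $\zeta_{(j)}$ as $Q(u_{(j)})$, where the $u_{(j)}$ are uniform order statistics. Suppose that $Q'(u)$ exists and $0<b<1/Q'(u)\le\infty$. Then $Q(u+ba)-Q(u)<a$ for small $a$. Given $u_{(j)}=u$, the probability that $u_{(j+1)}\le u+ba$ is asymptotic to $(n-j)ba/(1-u)$. Integrating against the density of $u_{(j)}$ and applying Fatou's lemma, we obtain
$$p_{n,j}\ge n(n-1)\int_0^1\binom{n-2}{j-1}u^{j-1}(1-u)^{n-1-j}\frac{du}{Q'(u)}. \tag{12}$$

Put $L'=\lambda/c<L$, and suppose that $p_{n,j}\le L'nI(j/n)$ for all $n$ and $j$. Take a continuous function $q\ge0$ on $[0,1]$. Multiply (12) by $q(j/n)/(n(n-1))$ and sum over $1\le j\le n-1$. By the law of large numbers, the resulting polynomial under the integral tends to $q(u)$. Fatou's lemma gives
$$\int_0^1\frac{q(u)}{Q'(u)}\,du\le L'\int_0^1q(u)I(u)\,du.$$
Since $q$ is arbitrary, $T'(\Phi^{-1}(u))=Q'(u)I(u)\ge1/L'$ almost everywhere. This contradicts $L'<L$.

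So $p_{n,j}>L'nI(j/n)$ for some $n$ and $j$. By (10), for all small $a$ the set $W=a\Delta_{n,n-j}$ satisfies
$$\mathbf P\{K\ge1\}\ge L'w(W).$$
For large $N$ choose $a$ so that $w(W)=c/N$, and let $V=W^N$. Then $w(V)=c$. The variable $K$ is a sum of $N$ independent nonnegative terms, each at least $1$ with probability at least $\lambda/N$. This proves (b).

Letting $N\to\infty$ and then $\lambda\uparrow Lc$ bounds the two suprema in the theorem from below. The upper bounds follow from (1) and the identity $e^{aK}=\sum_k\binom Kk(e^a-1)^k$.

PROOF OF THEOREM 3(b). By Theorem 1(b) with $\lambda=j$, there are polytopes $V_j$ with $w(V_j)\le2^{-j}\varepsilon$ and $\mathbf P\{K=0\}\le e^{-j}$. Translate each so that its point $\theta$ is the origin. Place them in disjoint blocks of coordinates, and let $V=\prod_jV_j$.

Since $\operatorname{diam}V_j\le\sqrt{2\pi}\,w(V_j)$, the product is compact in $l_2$. It has $w(V)\le\varepsilon$, and it is a GC-set because
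$$\sum_j\mathbf E\sup_{\eta\in V_j}|\langle\eta,g\rangle|\le2\varepsilon .$$
The estimate is computed block by block. By the Borel–Cantelli lemma, all but finitely many blocks contribute at least $1$ to $K$.

PROOF OF THEOREM 2(b). Fix $0<\beta<\Psi(b)$. There is a function $0\le\chi\le1$ with $\mathbf E\chi>\beta$ and $\mathbf E\chi T'<b$. We may replace it by the indicator of a set of Gaussian measure $\mathbf E\chi$ on which $T'$ is smallest. After the substitution $u=\Phi(y)$, we have a set $A\subset(0,1)$ with
$$\operatorname{mes}A>\beta,\qquad\int_AIQ'\,du<b.$$
Shrinking $A$, we may assume that it is compact and that $Q$ is differentiable at each of its points.

The set $Q(A)$ is then compact, and $\nu(Q(A))>\beta$. Since $F(Q(u))=u$ wherever $Q'(u)>0$, the change of variables inequality gives
$$\int_{Q(A)}I(F(y))\,dy\le\int_AIQ'\,du<b.$$
Cover $Q(A)$ by finitely many disjoint bounded open intervals over which the integral of $I(F)$ is still less than $b$. Cut them into short pieces at points which are not atoms of $\nu$. Shrink the pieces slightly, and discard those of $\nu$-measure zero. This produces intervals $O_l=(t_l,t_l+a_l)$ with disjoint closures such that
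$$\sum_l\nu(O_l)>\beta,\qquad\sum_la_l\max\{I(u):F(t_l)\le u\le F(t_l+a_l)\}<b. \tag{13}$$
The second inequality holds once the pieces are short enough. Indeed, $I$ is uniformly continuous, and for any $\delta>0$ the increment of $F$ exceeds $\delta$ on at most $1/\delta$ pieces.

Define
$$m_l(\tau)=a_l^{-1}\mathbf E[\zeta_1-\tau]_{a_l}=a_l^{-1}\int_\tau^{\tau+a_l}(1-F(y))\,dy .$$
As $\nu(O_l)>0$, this function is strictly decreasing near $t_l$, and $0<m_l(t_l)<1$. Put $k_l=\lfloor nm_l(t_l)\rfloor$ and $V=\sum a_l\Delta_{n,k_l}$. By (10) and (13), $w(V)<bn$ for large $n$.

Equations (11) with $x=\zeta$ have solutions by continuity. Their left sides are monotone in $\tau_l$, so the law of large numbers gives $\tau_l\to t_l$ almost surely. Hence Lemma 3 eventually applies, and $\liminf N_l/n\ge\nu(O_l)$. By Fatou's lemma, $\liminf\mathbf EK/n\ge\beta$. Together with part (a), this proves the theorem.

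PROOF OF (5). Here $T'=2\varphi$, so the optimal $\chi$ is the indicator of a set $\{|y|>\tau\}$. If this set has Gaussian measure $\delta\to0$, then
$$\mathbf E\chi T'=4\int_\tau^\infty\varphi^2dy\sim\delta^2\bigl(\tfrac12\log(1/\delta)\bigr)^{1/2}.$$
Hence $\Psi(c/n)\sim\delta_n=(2c/n)^{1/2}(\log n)^{-1/4}$, which gives the upper bound.

For the lower bound take $\delta=(1-\varepsilon)\delta_n$, $k=\lfloor n\delta/4\rfloor$ and $V=\delta\Delta_{n,k}+\delta\Delta_{n,n-k}$. By (10),
$$w(V)\le2\delta nI(k/n)\to(1-\varepsilon)^2c.$$
Let $0<t<1$. At $\tau=1-(1-t)\delta$ and $\tau=1-(1+t)\delta$, the sum $\delta^{-1}\sum_i[\zeta_i-\tau]_\delta$ has means $n\delta(1-t)^2/4$ and $n\delta(1+2t)/4$, respectively. Its variance is $O(n\delta)$, and $n\delta\to\infty$. Chebyshev's inequality shows that $(1-\tau_1)/\delta\to1$, and then that $N_1/(n\delta)\to\frac12$, in probability. The second summand behaves symmetrically near $-1$. Lemma 3 gives $\mathbf EK\ge(1-o(1))n\delta$, and it remains to let $\varepsilon\to0$.

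PROOF OF THEOREM 4(a). Translate $V$ so that $0\in V$ and $\alpha(0)>0$, and put $b=\alpha(0)/3$. By (3) and the symmetry of $g$, the part of $D$ in any ball about $0$ has width at least $\alpha(0)/2$. It therefore has a finite subset of width at least $b$. Contracting such subsets toward $0$, we obtain finite sets
$$A_m\subset V\cap B_{2^{-m}},\qquad w(A_m)=b-b/m,\qquad m\ge2.$$
The set $V$ is infinite-dimensional, so it also contains linearly independent vectors $v_j$ with $\|v_j\|\le2^{-j}$.

By the Gaussian Poincaré inequality, $\max_{A_m}\langle\cdot,g\rangle$ has variance at most $4^{-m}$. Chebyshev's inequality and the Borel–Cantelli lemma show that almost surely, for $y=g$,
$$\max_{\eta\in A_m}\langle\eta,y\rangle=b-\frac bm+o\Bigl(\frac1m\Bigr),\qquad\langle v_j,y\rangle\to0. \tag{14}$$
These relations then hold for all $y\in g+l_2$ at once.

Let $\Gamma_j$ consist of the points $0$, $v_j$, and $(v_j+\eta)/2$ with $\eta\in A_m$, $m\ge j$. Let $U_j\subset V$ be its closed convex hull, and $D_j$ the set of its rational convex combinations. For any $j_0\ge2$ define
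$$U=\sum_{j\ge j_0}2^{-j}U_j .$$
This is a convex compact subset of $2^{1-j_0}V\subset V$, so its width can be made arbitrarily small. As the dense set $D'$ defining the MLE over $U$, take all finite sums $\sum2^{-j}u_j$ with $u_j\in D_j$.

Fix $g$ such that (14) holds and $\langle\cdot,g\rangle$ is defined and bounded on $D'$. Take any $\theta\in U$ and $\sigma>0$, and put
$$x=\theta+\sigma g,\qquad y=(x-\hat\theta(x))/\sigma\in g+l_2 .$$
Let $\eta^p\in D'$ be a maximizing sequence for $\ell_x$. For $\eta\in D'$ and rational $t\in(0,1)$, the difference
$$\ell_x(\eta^p+t(\eta-\eta^p))-\ell_x(\eta^p)=t\langle\eta-\eta^p,x-\eta^p\rangle-\tfrac12t^2\|\eta-\eta^p\|^2$$
has nonpositive upper limit as $p\to\infty$. Divide by $t$, use $\eta^p\to\hat\theta(x)$, and let $t\to0$. We find that $\eta^p$ is also a maximizing sequence for $\langle\cdot,y\rangle$ on $D'$.

Write $\eta^p=\sum2^{-j}u_j^p$. Each $u_j^p$ may be replaced by any element of $D_j$ without leaving $D'$. So for every $j$, the sequence $u_j^p$ maximizes $\langle\cdot,y\rangle$ on $D_j$.

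By (14), for all large $j$ we have $|\langle v_j,y\rangle|<b$, and $\max_{A_m}\langle\cdot,y\rangle<b$ for all $m\ge j$. For these $j$, the supremum of $\langle\cdot,y\rangle$ on $\Gamma_j$ equals $(\langle v_j,y\rangle+b)/2$ and is attained at no point of $\Gamma_j$. Hence, when $u_j^p$ is written as a convex combination of points of $\Gamma_j$, the weight of each fixed point tends to zero. Every neighborhood of $v_j/2$ contains all but finitely many points of $\Gamma_j$. It follows that $u_j^p\to v_j/2$.

Passing to a subsequence for the finitely many remaining $j$, we get
$$\hat\theta(x)=\sum_j2^{-j}u_j,\qquad u_j\in U_j,\qquad u_j=v_j/2\ \text{ for all large }j.$$
For each large $j$, the point $u_j$ is the midpoint of the segment $[0,v_j]\subset U_j$ and can be moved along it independently of the others. Since the $v_j$ are linearly independent, $K(\hat\theta(x))=\infty$.

PROOF OF (4). Let $Y=\hat\theta(\zeta)$, and let $Y=\sum_EY_E$ be its Hoeffding decomposition over finite sets $E$ of coordinates. Let $Y^{(i)}$ be the estimate after $\zeta_i$ alone is replaced by an independent copy $\zeta_i'$. The left side of (4) equals
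$$2\sum_E(1-\rho^{|E|})\mathbf E\|Y_E\|^2\le2(1-\rho)\sum_E|E|\,\mathbf E\|Y_E\|^2=(1-\rho)\sum_i\mathbf E\|Y-Y^{(i)}\|^2.$$
By (7),
$$\mathbf E\|Y-Y^{(i)}\|^2\le\mathbf E(\zeta_i-\zeta_i')(Y_i-Y_i^{(i)})=2\mathbf E\zeta_iY_i .$$
By (2), $\sum_{i\le m}\mathbf E\zeta_iY_i\le C_\nu w(R_mV)\le C_\nu w(V)$ for every $m$, and (4) follows.
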